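# The Price of Satisfying Every Agent: Lower Bounds and Network Constants for Linear Decentralized Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly $M$ agents on a directed network can find a point close to every one of their private convex sets. This is the feasibility guarantee that Shahriari-Mehr and Panahi state for their DAGP algorithm. We consider all *linear* methods, which combine local projections with instance-independent coefficients when the objective vanishes. Memory, message size and step-size schedules are unrestricted. The error is the largest distance from the output to a local set, relative to the initial distance to a feasible point. After $K$ rounds, every linear method has worst-case error $\Omega(\min\{1,\sqrt M/K\})$ on every network. For large $K$ its error is also $\Omega(\gamma/K)$, where $\gamma$ is a Hilbert-space factorization constant of the network. For feasibility problems and large $K$, we obtain matching upper bounds on several families. The optimal error times $K$ is $\Theta(\sqrt M)$ on complete graphs and bounded-degree expanders, $\Theta(\sqrt{M\log M})$ on the two-dimensional torus, and $\Theta(M)$ on the ring. One-way links raise the last two values to $\Theta(M^{3/4})$ and $\Theta(M\log M)$. On every connected undirected graph, the constant is the square root of the optimized maximum commute time, up to a factor $O(\sqrt{\log M})$. The main proof shows that bounded output forces an aggregate lower bound, and uses that bound to rewrite the method as a product of reflections.

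## I. Introduction

In decentralized constrained optimization, $M$ agents cooperate to solve

$$
\min_{x\in\mathbb R^m}\ \frac1M\sum_{v=1}^M f^v(x)\qquad\text{s.t.}\quad x\in\bigcap_{v=1}^M S^v. \tag{1}
$$

Only agent $v$ can differentiate $f^v$ or project onto $S^v$, and messages follow the edges of a directed graph. The objective is an average, but the constraints must hold one by one. A useful feasibility guarantee therefore has to cover the worst agent.

Shahriari-Mehr and Panahi [1] proposed the fixed-step method DAGP for (1). Under a properness condition on its parameters, their Theorem 2 states that the averaged iterate satisfies $\operatorname{dist}^2(\bar x_K,S^v)=O(1/K)$ for every $v$. The network enters through an eigenvalue of an auxiliary matrix, which they suggest may behave like the algebraic connectivity [1, Remark 1]. Their proof technique, aggregate lower-bounding (ALB), bounds a quadratic form summed over the whole run.

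We ask how far this guarantee can be improved, and which property of the network sets the limit. When the objective is zero, DAGP only takes projections and linear combinations with prescribed coefficients. The same holds for projected gossip, PG-EXTRA, decentralized ADMM and their variants with prescribed momentum. We prove lower bounds for this entire class. Nothing below relies on the convergence theorem of [1].

### A. Contributions

- We show that every linear method has relative feasibility error $\Omega(\min\{1,\sqrt M/K\})$, even on the complete graph and with lines in the plane as constraints (Theorem 1).

- We define a constant $\gamma$ for each strongly connected digraph of diameter $D$. Every linear method has error at least $\gamma/(110K)$ once $K\ge D\gamma^2$ (Theorem 2).

- For feasibility problems on undirected graphs and large $K$, we identify the optimal constant of linear methods with the square root of a commute time. This holds up to $O(\sqrt{\log M})$ in general and up to an absolute factor on trees (Theorem 3).

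- For feasibility problems and large $K$, we determine the optimal error of linear methods up to constants on the networks in Table I (Theorem 4).

**Table I.** Optimal error of linear methods for $K\ge 2MD^3$. The torus dimension $r$ is fixed.

| Network | $K\times$ optimal error |
|---|---|
| Complete graph, bounded-degree expander, two-way torus with $r\ge3$ | $\Theta(\sqrt M)$ |
| Two-way torus, $r=2$ | $\Theta(\sqrt{M\log M})$ |
| Two-way ring | $\Theta(M)$ |
| One-way torus, $r\ge2$ | $\Theta(M^{1/2+1/(2r)})$ |
| One-way ring | $\Theta(M\log M)$ |

The lower bounds apply to any algorithm for (1) that is linear when $f^v\equiv0$. The matching upper bounds are proved for that case only.

### B. Literature Review

*1) Lower bounds in decentralized optimization.* Scaman et al. [2] obtained network-dependent lower bounds by splitting a chain of coordinates between distant nodes. Woodworth and Srebro [3] treated proximal oracles, and Alghunaim et al. [4] applied their result to agent-specific nonsmooth terms. Recent work treats affine constraints accessed through matrix products [5], [6]. These models allow coefficients that depend on the data. In our setting no bound of that generality can exceed $O(D/K)$, as Remark 2 explains, so it would miss every entry of Table I except the two-way ring. The restriction to instance-independent coefficients is in the spirit of the oblivious finite-sum model of Arjevani and Shamir [7], who also use polynomial approximation.

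*2) Topology and particular methods.* França and Bento [8] study how topology affects distributed ADMM on a quadratic consensus problem. Bredies, Chenchene and Naldi [9] construct Douglas–Rachford methods on graphs and observe an influence of the algebraic connectivity. Our upper bounds use a weighted Peaceman–Rachford version of their construction. We claim no novelty for that scheme or for the exponent of $K$. Dimension-dependent limits on tori also occur in noisy consensus [10].

*3) Sources of the techniques.* The closest results in form concern quantum search on graphs. Aaronson and Ambainis [11] obtain search time $O(\sqrt M)$ on grids of dimension at least three, and prove a graph-dependent lower bound by applying the hybrid argument of [12] to blocks of time. We borrow that idea, as well as symmetrization from the polynomial method [13]. Lemma 2 is an instance of performance-estimation duality [14], [15], and factoring a multiplier into causal and anticausal parts goes back to Zames and Falb [16]. To our knowledge, the reflection form of Lemma 3, the doubling argument that removes its boundedness hypothesis, and the resulting lower bounds are new.

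### C. Paper organization

Section II defines linear methods and presents the scheme used for the upper bounds. Section III states the results and proves the two general lower bounds. The appendices evaluate the bounds on particular networks.

### D. Notation

Vector norms are Euclidean, and $\otimes$ is the Kronecker product. The network is $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,M\}$. The least number of hops in which $u$ can send a message to $v$ is $d(u,v)$, and $D=\max_{u,v}d(u,v)$.

For $\theta\in\mathbb R^M$, let $\operatorname{osc}\theta=\max_v\theta_v-\min_v\theta_v$, and let $\nabla_e\theta$ be the difference of $\theta$ across an edge $e$. We write $n(\varphi)=(\cos\varphi,\sin\varphi)^T$ and $e_1=n(0)$. The *line at angle $\varphi$* is the span of $n(\varphi)$.

The *one-way torus* has node set $\mathbb Z_n^r$ with $n\ge3$. Each node sends to the $r$ nodes obtained by adding one to a coordinate. The *two-way torus* also has the reverse links. Rings are the case $r=1$.

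### E. Preliminaries

**Definition 1 (Network constants).** Let

$$
\|\theta\|_{\mathcal G}=\max_{C}\frac1{|C|}\sum_{e\in C}|\nabla_e\theta|,
$$

where $C$ ranges over directed cycles. The constant $\gamma=\gamma(\mathcal G)$ is the least number for which some quadratic form $q$ satisfies

$$
(\operatorname{osc}\theta)^2\le q(\theta)\le\gamma^2\|\theta\|_{\mathcal G}^2\qquad\text{for all }\theta. \tag{2}
$$

For an undirected graph, $\tau=\tau(\mathcal G)$ is the least number for which some probability vector $w$ on the edges satisfies

$$
(\operatorname{osc}\theta)^2\le\tau\sum_e w_e(\nabla_e\theta)^2\qquad\text{for all }\theta. \tag{3}
$$

The effective resistance between $u$ and $v$ is the least $\rho$ such that $(\theta_u-\theta_v)^2\le\rho\sum_ew_e(\nabla_e\theta)^2$ for all $\theta$. Commute time equals twice the total weight times the resistance [17]. Thus $2\tau$ is the maximum commute time, minimized over edge weights.

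On an undirected graph, $\|\theta\|_{\mathcal G}=\max_e|\nabla_e\theta|$. In general, a closed walk of length $\ell$ splits into cycles, so the variation of $\theta$ along it is at most $\ell\|\theta\|_{\mathcal G}$. Any two nodes of a strongly connected graph lie on a closed walk of length at most $2D$. Hence

$$
\|\theta\|_{\mathcal G}\le\operatorname{osc}\theta\le D\|\theta\|_{\mathcal G},\qquad 1\le\gamma^2\le 2MD^2. \tag{4}
$$

The last inequality uses $q(\theta)=2\sum_v(\theta_v-\theta_1)^2$.

**Fact 1 (Bernstein's inequality [18, Ch. 11]).** If $g(s)$ is a finite sum of terms $c_\lambda e^{i\lambda s}$ with real $|\lambda|\le\omega$, then $\sup_{\mathbb R}|g'|\le\omega\sup_{\mathbb R}|g|$. Testing against unit vectors gives the same statement for matrices in operator norm.

**Fact 2 (Two lines).** Let unit vectors $n,n'\in\mathbb R^m$ span lines at angle $\varphi\in(0,\pi/2]$. If $Y$ is within $\varepsilon$ of both $n\otimes\mathbb R^{m'}$ and $n'\otimes\mathbb R^{m'}$, then

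$$
\|Y\|\le\frac{\varepsilon}{\sin(\varphi/2)}\le\frac{2\varepsilon}{\sin\varphi}.
$$

Indeed, $nn^T+n'n'^T$ has norm $1+\cos\varphi$, so the two squared distances sum to at least $(1-\cos\varphi)\|Y\|^2$.

## II. Problem Setup and Proposed Method

### A. Problem setup

**Assumption 1 (Instances).** The objectives vanish. The sets $S^v\subseteq\mathbb R^m$ are closed and convex and have a common point. The dimension $m$ is arbitrary, and all agents know the initial point $x_0$.

**Assumption 2 (Network).** The graph is static and strongly connected, and $M\ge2$. In one round, a link can carry any number of vectors.

A $K$-round computation is a finite list of projection calls $i=1,\dots,N$. Call $i$ is made by node $v_i$ at time $t_i\in\{0,\dots,K\}$, where $t_1\le\dots\le t_N$. Write $j\prec i$ if $j<i$ and $d(v_j,v_i)\le t_i-t_j$. This transitive relation says that the result of call $j$ can reach call $i$.

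**Definition 2 (Linear method).** A *recursion* has the form

$$
z_i=a_{i0}x_0+\sum_{j\prec i}a_{ij}x_j,\qquad x_i=\mathrm P_{S^{v_i}}(z_i),\qquad y=\sum_{i=0}^Nc_ix_i. \tag{5}
$$

Its real coefficients may depend on $\mathcal G$ and $K$, but not on the instance. It is a *linear method* if the coefficients of each $z_i$, and those of $y$, sum to one.

This normalization says that the method commutes with translations. It costs no generality, because a recursion designed for $x_0=0$ can be normalized by adjusting $a_{i0}$ and $c_0$. It implies that $y=x_0$ whenever $x_0$ is feasible.

**Definition 3 (Accuracy).** A linear method is *$\varepsilon$-accurate* if

$$
\max_v\operatorname{dist}(y,S^v)\le\varepsilon\|x_0-x^*\|
$$

for every instance and every $x^*\in\bigcap_vS^v$. The infimum of $\varepsilon$ over all $K$-round linear methods is $\varepsilon_K(\mathcal G)$.

DAGP with a common initial point and output $\bar x_K$ is a linear method. Under Assumption 1, the constant $C_0$ of [1] can be taken to be at most $2M\|x_0-x^*\|^2$. The guarantee stated there is therefore accuracy $O(K^{-1/2})$.

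### B. Proposed algorithm

Choose a connected auxiliary multigraph with positive weights $w_e$. Its vertices are the agents and possibly some virtual vertices, whose constraint set is $\mathbb R^m$. Fix an order of the vertices.

**Algorithm 1 (Reflection sweeps).**

1. Set $s_e=x_0$ on every auxiliary edge.
2. Perform $k$ sweeps. In a sweep, each vertex $v$ in turn computes
$$
x^v=\mathrm P_{S^v}\!\left(\frac{\sum_{e\ni v}w_es_e}{\sum_{e\ni v}w_e}\right),\qquad s_e\leftarrow2x^v-s_e\quad(e\ni v).
$$
3. Let $\bar x^v$ be the average of $x^v$ over the sweeps. Output the mean of $\bar x^v$ over the agents.

Write $\|s\|_w^2=\sum_ew_e\|s_e\|^2$. Call a scalar edge vector $\sigma$ *balanced* if an unconstrained sweep started from $s=\sigma$ produces $x^v=1$ at every vertex.

**Lemma 1.** *Let $\sigma$ be balanced, and let $\rho$ be the largest auxiliary effective resistance between two agents. Then Algorithm 1 is $\sqrt\rho\,\|\sigma\|_w/k$-accurate.*

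*Proof.* Translate so that $x_0=0$. The update at $v$ is the reflection, in the norm $\|\cdot\|_w$, through the convex set where all edges at $v$ carry the same point of $S^v$. A sweep is therefore nonexpansive.

If $e$ joins $u$ to a later vertex $v$, a sweep adds $2(x^v-x^u)$ to $s_e$. In particular, $(\sigma_ex^*)_e$ is a fixed point. The final state thus satisfies $\|s\|_w\le2\|\sigma\|_w\|x^*\|$ and $s_e=2k(\bar x^v-\bar x^u)$. Hence

$$
\sum_{e=\{u,v\}}w_e\|\bar x^u-\bar x^v\|^2\le\|\sigma\|_w^2\|x^*\|^2/k^2.
$$

Applying the definition of resistance to each coordinate gives $\|\bar x^u-\bar x^v\|\le\sqrt\rho\,\|\sigma\|_w\|x^*\|/k$ for all agents $u,v$. Finally, $\bar x^v\in S^v$. ∎

## III. Complexity Analysis

### A. Main results

Assumptions 1 and 2 hold throughout.

**Theorem 1 (Size).** *Let $U\subseteq\mathcal V$ have at least two nodes, with $d(u,v)\ge\delta\ge1$ for all distinct $u,v\in U$. For every $K\ge0$,*

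$$
\varepsilon_K(\mathcal G)\ge\min\left\{\frac18,\ \frac{\sqrt{|U|-1}}{400\,(1+K/\delta)}\right\}.
$$

*In particular, one may always take $U=\mathcal V$ and $\delta=1$.*

**Theorem 2 (Topology).** *For every $K\ge D\gamma^2$,*

$$
\varepsilon_K(\mathcal G)\ge\frac{\gamma(\mathcal G)}{110\,K}.
$$

**Theorem 3 (Undirected networks).** *There is an absolute constant $c>0$ such that, for every undirected $\mathcal G$ and every $K\ge2MD^3$,*

$$
\frac{c\sqrt\tau}{\min\{\sqrt{\log M},\ \log 2D\}}\le K\varepsilon_K(\mathcal G)\le2\sqrt\tau .
$$

*On trees, the left side can be replaced by $c\sqrt\tau$.*

**Theorem 4 (Tight orders).** *For $K\ge2MD^3$, the quantity $K\varepsilon_K(\mathcal G)$ has the orders in Table I. The implied constants depend only on the torus dimension, or on the degree and spectral gap of the expander. Algorithm 1 attains the upper bounds.*

**Remark 1 (Rate dependencies).** The one-way and two-way tori have the same underlying undirected graph and comparable diameters. In dimension two, their constants are nevertheless $M^{3/4}$ and $\sqrt{M\log M}$. So size, diameter and the algebraic connectivity of the underlying graph, known up to constant factors, do not determine the rate. The exponent of $K$ is the same on all digraphs, since simulating the complete graph in $D$ rounds gives error $O(D\sqrt M/K)$.

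**Remark 2 (Linearity is needed).** The functions $\frac12\operatorname{dist}^2(\cdot,S^v)$ are convex and $1$-smooth. Nesterov's minimax method [19, §2.3] minimizes their maximum to within $O(\|x_0-x^*\|^2/k^2)$ in $k$ steps. Each step can be implemented by broadcasting all $M$ projections in $D$ rounds and solving a quadratic program. This gives error $O(D/K)$ with data-dependent coefficients. Our bounds therefore measure the cost of fixing the coefficients in advance.

### B. Proof of Theorem 1

Fix an $\varepsilon$-accurate method. Put $\nu=|U|-1$ and $k=1+\lfloor K/\delta\rfloor$. Work in $\mathbb R^2$ with $x_0=e_1$ and $x^*=0$. Nodes outside $U$ are unconstrained. One node of $U$ has the line at angle $0$, and each of the other $\nu$ nodes has the line at an angle $\theta_v$.

**Reducing to a polynomial.** Expanding (5) writes $y$ as a linear combination of products of projectors applied to $e_1$, taken along chains $i_1\prec i_2\prec\cdots$. Delete identity factors and merge equal neighboring factors. Successive remaining factors are at least $\delta$ rounds apart, so at most $k$ remain.

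The first coordinate of $y$ is thus a polynomial of total degree at most $k$ in the variables $\cos2\theta_v$ and $\sin2\theta_v$. Averaging over independent sign changes of the angles gives a polynomial of degree at most $k$ in the variables $\sin^2\theta_v$. Its constant term is one, since $e_1$ is feasible when all angles vanish.

Now let each $\sin^2\theta_v$ independently equal $t$ with probability $p$, and zero otherwise. A monomial of degree $a$ in $b$ distinct variables has mean $(pt)^bt^{a-b}$. The mean of the first coordinate is therefore $Q(pt,t)$, where $Q$ is a polynomial of degree at most $k$ with $Q(0,t)=1$. Fact 2 applies unless all angles vanish, so

$$
|Q(pt,t)-(1-p)^\nu|\le2\varepsilon/\sqrt t\qquad(0\le p\le1,\ 0<t\le1). \tag{6}
$$

Taking $p=1$ shows that $\sin\varphi\cdot Q(\sin^2\varphi,\sin^2\varphi)$ is bounded by $2\varepsilon$. Its derivative at zero is one. By Fact 1,

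$$
1\le2\varepsilon(2k+1)\le6\varepsilon k. \tag{7}
$$

**Passing to the sphere.** Suppose that $\varepsilon\le1/8$, and let $\ell=\lfloor1/(8\varepsilon)\rfloor\ge1/(16\varepsilon)$. Define a polynomial $\chi$ of degree $\ell$ by $\chi(\sin^2\varphi)=\sin^2\ell\varphi$. It satisfies $0\le\chi(t)\le\min\{1,\ell\sqrt t\}$ on $[0,1]$. Consider

$$
G(a,b,c)=\chi(a^2+b^2)\,Q(a^2,a^2+b^2).
$$

This polynomial has degree at most $2(k+\ell)$. By (6), it is bounded by $1+2\varepsilon\ell\le5/4$ on the unit sphere.

Let $t=\sin^2(\pi/2\ell)$, so that $\chi(t)=1$ and $1/\ell\le\sqrt t\le\pi/(2\ell)$. Compare the points $(\sqrt{pt},\sqrt{(1-p)t},\sqrt{1-t})$ for $p=0$ and $p=1/\nu$. At the first, $G=1$. At the second, $G\le e^{-1}+1/4<5/8$. Their spherical distance is at most

$$
\sqrt t\,\arcsin(\nu^{-1/2})\le\frac{\pi^2}{4\ell\sqrt\nu}.
$$

Fact 1 on a great circle through them gives

$$
\frac38\le2(k+\ell)\cdot\frac54\cdot\frac{\pi^2}{4\ell\sqrt\nu}.
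$$

Using (7), we conclude that

$$
\sqrt\nu\le\frac{5\pi^2}3\Big(1+\frac k\ell\Big)\le\frac{5\pi^2}3\cdot22\,\varepsilon k\le400\,\varepsilon k.\qquad∎
$$

### C. Proof of Theorem 2 using ALB

In [1], an aggregate bound is a sufficient condition for convergence. Here we show that such a bound is necessary for bounded output, once projection inequalities between all calls of a node are admitted. We then use it to limit the speed of the method.

The *gain* of a recursion (5) is the least $B_0$ such that $\|y\|\le B_0\|x_0\|$ whenever all sets contain the origin. The first three steps concern general recursions, whose coefficients need not sum to one.

#### 1) Deriving the aggregate bound

Put $u_i=x_i-z_i$. By (5), every $x_i$ and the output $y$ are fixed linear forms in $(x_0,u_1,\dots,u_N)$.

**Lemma 2.** *Suppose that the gain is less than $B$. There is a strictly row diagonally dominant matrix $\Lambda$, with $\Lambda_{ij}=0$ whenever $v_i\ne v_j$, such that*

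$$
B^2x_0^2+2\sum_{i,j=1}^N\Lambda_{ij}u_ix_j>y^2 \tag{8}
$$

*for all nonzero scalar tuples $(x_0,u_1,\dots,u_N)$.*

*Proof.* Consider arbitrary vectors $x_0,u_1,\dots,u_N\in\mathbb R^{N+1}$ whose Gram matrix has trace one. These Gram matrices form a compact convex set. The following quantities are linear functions on that set:

$$
B^2\|x_0\|^2-\|y\|^2,\qquad\langle u_i,x_i\rangle,\qquad\langle u_i,x_i-x_j\rangle\quad(v_i=v_j,\ i\ne j).
$$

At every point, at least one of them is positive. To see this, suppose that all quantities of the last two kinds are nonpositive, and set $S^v=\operatorname{conv}(\{0\}\cup\{x_j:v_j=v\})$. The variational characterization of projection gives $x_i=\mathrm P_{S^{v_i}}(x_i-u_i)$, so the vectors form a run of the recursion. A run from $x_0=0$ is identically zero. Hence $x_0\ne0$, and the first quantity is positive.

By the minimax theorem, a single convex combination of these functions is positive on the whole set. By compactness, we may perturb it so that all its weights are positive. Divide by the first weight and restrict to Gram matrices of rank one. This gives (8). The positive weights on $\langle u_i,x_i\rangle$ make the diagonal dominance strict. ∎

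#### 2) Turning the aggregate bound into reflections

**Lemma 3.** *Suppose that the gain is less than $B$. There are vectors $\alpha,g_0\in\mathbb R^{N+1}$ with $\|\alpha\|\le1$ and $\|g_0\|=B$, and rank-one orthogonal projectors $E_1,\dots,E_N$, with the following properties.*

*(a) If $j<i$ and $j\not\prec i$, then $E_iE_j=0$.*

*(b) Suppose that each $S^v$ is a subspace, and let $\Pi_v$ project onto its orthogonal complement. Then*

$$
y=(\alpha^T\otimes I)\,R_N\cdots R_1\,(g_0\otimes x_0),\qquad R_i=I-2E_i\otimes\Pi_{v_i}. \tag{9}
$$

*Proof.* All principal minors of $\Lambda$ are nonzero. Eliminating from the last index within each node's block gives $\Lambda=L_1^TL_2$. Here $L_1$ and $L_2$ are invertible and lower triangular, and they mix only calls of the same node.

Set $\tilde u=L_1u$ and $\tilde x=L_2x$. With $A=(a_{ij})_{i,j\ge1}$, we have

$$
\tilde x=bx_0+H\tilde u,\qquad H=L_2(I-A)^{-1}L_1^{-1},
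$$

for some vector $b$. Since $\prec$ is transitive, the matrices supported on the pairs $j=i$ and $j\prec i$ are closed under products and inverses. So $H$ has this support.

The left side of (8) is the positive definite form $B^2x_0^2+2\tilde u^T(bx_0+H\tilde u)$. Write it as $\|x_0g_0+\sum_i\tilde u_ig_i\|^2$ for a basis $g_0,\dots,g_N$ of $\mathbb R^{N+1}$. Comparing coefficients gives

$$
\|g_0\|=B,\qquad\langle g_i,g_0\rangle=b_i,\qquad\|g_i\|^2=2H_{ii},\qquad\langle g_i,g_j\rangle=H_{ij}\quad(1\le j<i).
$$

Because the form dominates $y^2$, there is $\alpha$ with $\|\alpha\|\le1$ and $y=\langle\alpha,x_0g_0+\sum_i\tilde u_ig_i\rangle$. Let $E_i$ project onto $g_i$. The support of $H$ proves (a).

Identities between linear forms remain valid for vector variables. Given a run on subspaces, put $\Psi_i=g_0\otimes x_0+\sum_{1\le j\le i}g_j\otimes\tilde u_j$. Then $y=(\alpha^T\otimes I)\Psi_N$, and

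$$
\tilde x_i=(g_i^T\otimes I)\Psi_{i-1}+\tfrac12\|g_i\|^2\tilde u_i.
$$

Since $L_1$ and $L_2$ act within nodes, $\tilde x_i\in S^{v_i}$ and $\tilde u_i\perp S^{v_i}$. Applying $\Pi_{v_i}$ gives $\tilde u_i=-2\|g_i\|^{-2}(g_i^T\otimes\Pi_{v_i})\Psi_{i-1}$. This says that $\Psi_i=R_i\Psi_{i-1}$, which proves (b). ∎

#### 3) Bounding the sensitivity

Give each node $v$ the line at angle $\theta_v$, start from $e_1$, and let $F(\theta)$ be the first coordinate of the output.

**Lemma 4.** *Suppose that the gain is less than $B$, that $K\ge D\gamma^2$, and that $0<\varphi\le\gamma/(8K)$. Then some $\theta$ with $\operatorname{osc}\theta=\varphi$ satisfies*

$$
|F(\theta)-F(0)|\le116\,B\,(K\varphi/\gamma)^2 .
$$

*Proof.* We consider only vectors with $\theta_1=0$. Divide the times $0,\dots,K$ into $J\le2K/D$ blocks of at most $D$ consecutive values. Let $\Phi_j(\theta)$ be the product of the reflections in block $j$. It is an orthogonal matrix. With $\psi=B^{-1}g_0\otimes e_1$ and $\psi'=\alpha\otimes e_1$, equation (9) reads

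$$
F(\theta)=B\,\psi'^T\Phi_J(\theta)\cdots\Phi_1(\theta)\,\psi .
$$

Put $\Delta_j=\Phi_j-I$. At $\theta=0$ every $\Pi_v$ annihilates $e_1$, so $\Delta_j(0)\psi=\Delta_j(0)^T\psi'=0$.

**Frequencies in one block.** Expand the product defining $\Phi_j$. By Lemma 3(a), the only nonzero terms other than $I$ come from chains $i_1\prec\dots\prec i_\ell$. The nodes of such a chain lie, in order, on a walk of length less than $D$. That walk can be closed in at most $D$ further steps. The variation of $\theta$ along the chain is therefore at most $2D\|\theta\|_{\mathcal G}$.

The product of the rank-one projectors $\Pi_v$ along the chain consists of two unit normals, one at each end, and the cosines of the successive angle differences. By (4), all frequencies of $s\mapsto\Phi_j(s\theta)$ are thus at most

$$
2\operatorname{osc}\theta+2D\|\theta\|_{\mathcal G}\le\omega:=4D\|\theta\|_{\mathcal G}.
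$$

By Fact 1, its first two derivatives have norms at most $\omega$ and $\omega^2$.

Let $T_j\theta$ and $T_j'\theta$ be the derivatives at $s=0$ of $\Phi_j(s\theta)\psi$ and $\Phi_j(s\theta)^T\psi'$. They are linear in $\theta$ and have norms at most $\omega$. The scalar $\psi'^T\Delta_j(s\theta)\psi$ is even in $s$, because reflecting the plane in its first axis negates the angles and fixes $\psi$ and $\psi'$. Taylor's theorem now gives

$$
\|\Delta_j\psi\|\le\|T_j\theta\|+\frac{\omega^2}2,\qquad
\|\Delta_j^T\psi'\|\le\|T_j'\theta\|+\frac{\omega^2}2,\qquad
|\psi'^T\Delta_j\psi|\le\frac{\omega^2}2. \tag{10}
$$

**Choosing the angles.** The quadratic form

$$
q(\theta)=\frac1{2J}\sum_{j=1}^J\big(\|T_j\theta\|^2+\|T_j'\theta\|^2\big)
$$

satisfies $q(\theta)\le16D^2\|\theta\|_{\mathcal G}^2$. Extend it to $\mathbb R^M$ by invariance under adding constants. Let $\kappa$ be its minimum subject to $\operatorname{osc}\theta=1$. If $\kappa>0$, then $q/\kappa$ dominates $(\operatorname{osc}\theta)^2$, so $\gamma^2\le16D^2/\kappa$. In either case, some $\theta$ with $\theta_1=0$ satisfies

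$$
\operatorname{osc}\theta=\varphi,\qquad\sqrt{q(\theta)}\le4D\varphi/\gamma.
$$

**Combining the blocks.** Group the terms in the expansion of $(I+\Delta_J)\cdots(I+\Delta_1)$ by their first and last factors:

$$
\Phi_J\cdots\Phi_1-I=\sum_j\Delta_j+\sum_{j<l}\Delta_l\,\Phi_{l-1}\cdots\Phi_{j+1}\,\Delta_j .
$$

Orthogonality, (10), and the inequalities between the geometric, arithmetic and quadratic means yield

$$
\begin{aligned}
\frac{|F(\theta)-F(0)|}{B}
&\le\sum_j|\psi'^T\Delta_j\psi|+\Big(\sum_l\|\Delta_l^T\psi'\|\Big)\Big(\sum_j\|\Delta_j\psi\|\Big)\\
&\le\frac{J\omega^2}2+\Big(J\sqrt{q(\theta)}+\frac{J\omega^2}2\Big)^2 .
\end{aligned}
$$

Let $\eta=K\varphi/\gamma\le1/8$. Then $J\sqrt{q(\theta)}\le8\eta$. Since $\omega\le4D\varphi$ and $D\le K/\gamma^2$, we also have $J\omega^2/2\le16KD\varphi^2\le16\eta^2$. The right side is at most $16\eta^2+(10\eta)^2=116\eta^2$. ∎

#### 4) Removing the gain

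An accurate method need not have small gain, because its output may lie far away along nearly parallel sets. We control the gain by tilting the sets into extra dimensions, and then double the tilt repeatedly.

Suppose, for a contradiction, that a linear method is $\varepsilon$-accurate with $0<\varepsilon<\gamma/(110K)$. Then $5\varepsilon\le\gamma/(8K)\le1/8$.

A *configuration* consists of unit vectors $n_1,\dots,n_M,h$ in some Euclidean space. Its *value* is $\langle y,h\rangle$, where $y$ is the output on the lines $\operatorname{span}(n_v)$ from the initial point $h$. Its *spread* is the largest angle between two of these lines.

**Doubling the spread.** Let $0<\varphi\le5\varepsilon$, and take a configuration with spread at least $\varphi/2$. We construct one with spread at least $\varphi$ whose value is smaller by at most $580\,\varepsilon\varphi K^2/\gamma^2$.

Given any closed convex sets $S^v$ containing the origin, run the method on the sets $n_v\otimes S^v$ from $h\otimes x_0$. The projected points are $n_{v_i}\otimes x_i$, where

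$$
x_i=\mathrm P_{S^{v_i}}\Big(a_{i0}\langle n_{v_i},h\rangle x_0+\sum_{j\prec i}a_{ij}\langle n_{v_i},n_{v_j}\rangle x_j\Big).
$$

Let $Y$ be the output of this run, and define

$$
y'=(h^T\otimes I)Y=c_0x_0+\sum_{i\ge1}c_i\langle h,n_{v_i}\rangle x_i .
$$

These equations form a recursion for the sets $S^v$, with the same list of calls. By accuracy, $Y$ is within $\varepsilon\|x_0\|$ of each $n_v\otimes S^v$. By Fact 2, the new recursion has gain at most

$$
\frac{\varepsilon}{\sin(\varphi/4)}<\frac{5\varepsilon}{\varphi}.
$$

Apply Lemma 4 to it with $B=5\varepsilon/\varphi$. Here $F(0)$ is the value of the given configuration, and $F(\theta)$ is the value of the configuration with vectors $n_v\otimes n(\theta_v)$ and $h\otimes e_1$. The latter has spread at least $\varphi$, since $|\theta_u-\theta_v|=\varphi$ for some pair of nodes. The two values differ by at most $116\,(5\varepsilon/\varphi)(K\varphi/\gamma)^2$, as required.

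**Providing the rate.** Start in the plane with $h=e_1$, one line at angle $5\varepsilon2^{-\ell}$, and all other lines at angle zero. By continuity, the value exceeds $0.99$ for large $\ell$. Apply the construction with $\varphi=5\varepsilon2^{-j}$ for $j=\ell-1,\dots,0$. These angles sum to less than $10\varepsilon$, so the total loss is less than

$$
5800\,(\varepsilon K/\gamma)^2<0.48 .
$$

The final configuration has value above $0.51$ and spread at least $5\varepsilon$. By Fact 2, its value is at most $\varepsilon/\sin(5\varepsilon/2)\le1/2$. This contradiction proves Theorem 2. ∎

## IV. Conclusion

For linear methods on feasibility problems, the best per-agent error decays as $1/K$, and its constant is at least of order $\sqrt M$ on every network. On undirected graphs the constant is governed by commute time, up to a logarithmic factor. One-way links cost a further logarithmic factor on the ring and a polynomial factor on tori of fixed dimension at least two.

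Two questions remain open. We do not know whether the logarithmic factor in Theorem 3 can be removed for all undirected graphs. We also do not have a matching upper bound for general digraphs.

## Appendix A: Proof of Theorem 3

**Upper bound.** Take weights attaining (3) and discard edges of weight zero. Subdivide each remaining edge by a virtual vertex, giving both halves the original weight. Order the agents before the virtual vertices. The vector $\sigma\equiv1$ is balanced, $\|\sigma\|_w^2=2$, and $\rho\le2\tau$.

In a sweep, all agents update simultaneously. After one exchange, both ends of an edge can simulate its virtual vertex. Each sweep therefore takes one round, and Lemma 1 gives $\varepsilon_K\le2\sqrt\tau/K$.

For the lower bounds, note that Theorem 2 applies when $K\ge2MD^3$, by (4).

**The factor $\sqrt{\log M}$.** Let $q$ satisfy (2), and let $g$ be any centered Gaussian vector in $\mathbb R^M$. The standard bound on the maximum of at most $M^2$ Gaussian variables gives

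$$
\mathbb E\,q(g)\le\lambda\max_e\mathbb E(\nabla_eg)^2,\qquad\lambda=C\gamma^2\log M, \tag{11}
$$

with $C$ absolute. Apply the minimax theorem to $\mathbb E\,q(g)-\lambda\sum_ew_e\mathbb E(\nabla_eg)^2$, over trace-one covariances and probability vectors $w$. We obtain a single $w$ with $q(\theta)\le\lambda\sum_ew_e(\nabla_e\theta)^2$ for all $\theta$. Thus $\tau\le\lambda$, and Theorem 2 gives the bound.

**Trees.** Here the edge differences are free coordinates for $\theta$ modulo constants, and $q\le\gamma^2$ on their unit cube. We use the standard proof of the little Grothendieck inequality. Scale $g$ so that its largest edge variance is one. Add independent Gaussian noise to the edge differences to make all their variances one, which can only increase $\mathbb E\,q(g)$.

The variables $\operatorname{sign}(\nabla_eg)-\sqrt{2/\pi}\,\nabla_eg$ are uncorrelated with all edge differences of $g$. Evaluating $q$ at the vector of signs therefore gives $\gamma^2\ge(2/\pi)\,\mathbb E\,q(g)$. So (11) holds with $\lambda=\pi\gamma^2/2$, and $\tau\le\pi\gamma^2/2$.

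**The factor $\log 2D$.** Let $\beta$ be the maximum of $\delta\sqrt{|U|}$ over the pairs $(U,\delta)$ allowed in Theorem 1. For $K\ge2MD^3$, that theorem gives $K\varepsilon_K\ge\beta/1200$.

Set $U_0=\mathcal V$. Let $U_{j+1}$ be a maximal subset of $U_j$ that contains node $1$ and has pairwise distances at least $2^{j+1}$. The first singleton is $U_J$, where $J\le\log_2(2D)$. Join each $u\in U_j$ to $U_{j+1}$ by a path $P_{j,u}$ of length less than $2^{j+1}$. Following these paths and applying Cauchy–Schwarz twice gives, for every $v$,

$$
(\theta_v-\theta_1)^2\le J\sum_{j<J}2^{j+1}\sum_{u\in U_j}\sum_{e\in P_{j,u}}(\nabla_e\theta)^2 .
$$

The total weight on the right is at most $J\sum_{j<J}4^{j+1}|U_j|\le4J^2\beta^2$. Hence $\tau\le16J^2\beta^2$, which completes the proof. ∎

## Appendix B: Proof of Theorem 4

**Undirected upper bounds.** With unit weights, the maximum effective resistance is $2/M$ on the complete graph. It is $O(1)$ on bounded-degree expanders and on tori with $r\ge3$, $O(\log M)$ on the torus with $r=2$, and at most $M$ on the ring [17], [20]. Multiplying by the number of edges bounds $\tau$ by $O(M)$, $O(M)$, $O(M\log M)$ and $M^2$, respectively. Theorem 3 gives the upper bounds.

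**One-way upper bounds.** Identify the nodes with $\{0,\dots,n-1\}^r$ and order them by their coordinate sum $|v|$. The diameter is $D=r(n-1)$.

For each $j\ge0$ with $2^j<n$, consider the subgrid of nodes whose coordinates are all divisible by $2^j$. On each axis-parallel line of this subgrid, join consecutive nodes, and add a closing edge between the first and last nodes. Give these auxiliary edges weight $w_j=2^{j(r-1)/2}$. Put $\zeta=\sum_j1/w_j$. Then $\zeta=\lceil\log_2n\rceil$ for $r=1$, and $\zeta\le4$ for $r\ge2$.

Let $\sigma$ equal $2$ on closing edges and $0$ elsewhere. By induction along the sweep, each node sees the values $0$ and $2$ on the two edges of every line through it. It computes the mean $1$ and interchanges the two values. So $\sigma$ is balanced, and

$$
\|\sigma\|_w^2=4r\sum_j\lceil n/2^j\rceil^{r-1}w_j\le4r(2n)^{r-1}\zeta .
$$

Clearing binary digits, lowest first, connects any node to the origin with at most $r$ edges of each level. Hence $\rho\le2r\zeta$.

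In sweep $\ell$, let node $v$ make its call at time $2D(\ell-1)+|v|$. From the current sweep it needs only results of nodes $u\le v$ coordinatewise, and for these $d(u,v)=|v|-|u|$. Results of earlier sweeps are at least $D$ rounds old. The schedule is therefore admissible, and $K$ rounds allow at least $K/(4D)$ sweeps. Lemma 1 gives

$$
K\varepsilon_K=O\big(\zeta\,n^{(r+1)/2}\big),
$$

which is the stated order for both $r=1$ and $r\ge2$.

**Lower bounds from Theorem 1.** Taking $U=\mathcal V$ gives $\Omega(\sqrt M)$. On the two-way ring, two nodes at distance $\lfloor M/2\rfloor$ give $\Omega(M)$. On the one-way torus with $r\ge2$, take the $n^{r-1}$ nodes whose coordinate sum is divisible by $n$. Each hop increases that sum by one modulo $n$, so we may take $\delta=n$. This gives $\Omega(n^{(r+1)/2})$.

**Lower bounds from Theorem 2.** Two cases remain. In both, average a form $q$ satisfying (2) over all translations. The result still satisfies (2), and it is diagonal in the characters $\chi_\xi(v)=e^{2\pi i\langle\xi,v\rangle/n}$:

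$$
q\Big(\sum_\xi\hat\theta_\xi\chi_\xi\Big)=\sum_{\xi\ne0}\lambda_\xi|\hat\theta_\xi|^2,\qquad\lambda_\xi=q(\operatorname{Re}\chi_\xi)+q(\operatorname{Im}\chi_\xi)>0 .
$$

The function $\theta=\sum_{\xi\ne0}\chi_\xi/\lambda_\xi$ is real and has mean zero. Both its value at the origin and $q(\theta)$ equal $\sum_{\xi\ne0}1/\lambda_\xi$. The left inequality in (2) therefore gives

$$
\sum_{\xi\ne0}\frac1{\lambda_\xi}\le1. \tag{12}
$$

*Two-way torus with $r=2$.* Represent $\xi$ by coordinates of absolute value at most $n/2$. The right inequality in (2) gives $\lambda_\xi\le8\pi^2\gamma^2\|\xi\|_\infty^2/n^2$. By (12),

$$
\gamma^2\ge\frac{n^2}{8\pi^2}\sum_{\xi\ne0}\|\xi\|_\infty^{-2}=\Omega(M\log M).
$$

*One-way ring.* The only nontrivial cycle is the whole ring. The indicator $\theta$ of an interval of $\ell$ nodes thus has $\|\theta\|_{\mathcal G}\le2/M$, and

$$
|\hat\theta_\xi|^2=\frac{\sin^2(\pi\xi\ell/M)}{M^2\sin^2(\pi\xi/M)}.
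$$

Averaging (2) over $\ell=0,\dots,M-1$ gives $\sum_{\xi=1}^{M-1}\lambda_\xi/\sin^2(\pi\xi/M)\le8\gamma^2$. Combining this with (12) by Cauchy–Schwarz yields

$$
\sqrt8\,\gamma\ge\sum_{\xi=1}^{M-1}\frac1{\sin(\pi\xi/M)}\ge\frac M\pi\ln M .
$$

Theorem 2 completes both cases. ∎
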